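# Minimax rates for the covariance estimation of two-dimensional processes with non-stationary jumps

Claude

*Autonomous unpublished manuscript*

**Abstract.** A two-dimensional process with independent increments and bounded characteristics is observed at $n$ equidistant times in $[0,1]$. Its jumps have activity index $\beta\in(1,2]$ and its co-jumps have index $r\in(0,\beta)$. For Lévy processes, the minimax rate for the Brownian covariance is known to depend on $r$ only. We determine how far this extends when the drift and the jump measure depend on time, with no regularity in time. If the covariance matrix is constant, the Lévy rate persists for $\beta<(3+|r-1|)/2$. Above this value the minimax rate is $n^{-(2-r)/(2\beta-r)}/\log n$, which is slower by a power of $n$. In that range, a Lepskiĭ-type stopping rule attains the rate without knowing $r$, given $\beta$ and the bound on the characteristics. We also find the minimax rate at the critical value, and the minimax rate when the covariance matrix depends on time as well.

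## 1. Introduction

Two asset prices can move together through their Brownian parts or through common jumps. To estimate the first effect from high-frequency data, one has to remove the second. Jumps which hit only one of the prices seem harmless for this task, and for Lévy processes they are. In this paper we ask whether they remain harmless when their intensity changes over time.

We observe a process $\mathbf X=(X^{(1)},X^{(2)})$ with independent increments at the times $j/n$, $j=0,\dots,n$. Its law is given by deterministic characteristics $(\mathbf b_t,c_t,F_t)$ through

$$
\mathbb E\big[e^{i\langle \mathbf u,\mathbf X_t\rangle}\big]=\exp\int_0^t\Big\{i\langle \mathbf u,\mathbf b_s\rangle-\frac{\langle c_s\mathbf u,\mathbf u\rangle}{2}+\int\big(e^{i\langle \mathbf u,\mathbf x\rangle}-1-i\langle \mathbf u,\mathbf x\rangle 1_{\{|\mathbf x|\le1\}}\big)F_s(d\mathbf x)\Big\}ds .
$$

The target is $C^{12}=\int_0^1c^{12}_t\,dt$.

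For Lévy processes with a bound on $\int(1\wedge|x_1x_2|^{r/2})F(d\mathbf x)$, Papagiannouli (2020a, Theorems 4.2 and 4.3) obtained the minimax rate

$$
w_n=\begin{cases}n^{-1/2}&\text{if } r\le1,\\ (n\log n)^{(r-2)/2}&\text{if } r>1.\end{cases}
$$

The activity index $\beta$ of the whole jump measure does not appear. Her estimator evaluates the empirical characteristic function on the two diagonals, and Papagiannouli (2020b) selects the frequency by a Lepskiĭ-type rule. Truncated covariance estimators are studied by Mancini and Gobbi (2012) and Mancini (2017).

The one-dimensional theory suggests that stationarity is only a convenience. Jacod and Reiß (2014) proved that the rate for the volatility of a Lévy process extends to Itô semimartingales, up to a factor $n^\epsilon$ for any $\epsilon>0$. Liu (2026, Corollary 3.9) showed that the logarithm is lost in this extension, by means of jumps which react to the price. Applied to two equal components, these works give the lower bound $w_n$ for independent increments, and $n^{(r-2)/2}$ for semimartingales when $r>1$.

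Our main contribution is to show that, for the co-jump class, stationarity is worth a power of $n$, and to find this power. Let $1<\beta\le2$ and $0<r<\beta$. Suppose first that the Brownian part keeps a constant covariance matrix. Then $w_n$ remains the minimax rate below the critical index

$$
\beta^*(r)=\max\{1+r/2,\;2-r/2\}=\frac{3+|r-1|}{2}.
$$

Above it, the minimax rate is $n^{-(2-r)/(2\beta-r)}/\log n$. For $\beta=2$, which leaves the activity of the individual components unrestricted, the loss occurs for every $r\in(0,2)$. If the covariance matrix varies as well, the logarithm disappears and a further regime appears. For example, with $r=1$ and $\beta=2$, the rate is $n^{-1/2}$ for Lévy processes, $n^{-1/3}/\log n$ for non-stationary jumps, and $n^{-1/3}$ when all characteristics vary.

The loss has the following source. Suppose that the jumps of the two components change their skewness at the same times. Then accidental coincidences within a sampling interval resemble co-jumps, while the two compensators resemble Brownian covariance. We turn this into a lower bound through a telescoping identity along a hyperbola of jump sizes. The matching estimator averages the spectral estimator along a hyperbola of frequencies.

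Section 2 develops a calculus for mixtures of compound Poisson laws. Section 3 describes the model and states the rates. Sections 4 and 5 prove the lower and upper bounds, and Section 6 gives the stopping rule. Section 7 discusses the scope of the results, and Section 8 contains the proofs for Section 2.

## 2. Mixtures of compound Poisson laws

This section gives a criterion for a signed measure to be hidden by a random choice of the jump measure. The proofs are deferred to Section 8.

Throughout the paper, $1<\beta\le2$, $0<r<\beta$ and $M>0$ are fixed. The letter $K$ stands for constants which may depend on these three numbers but not on $n$. A signed measure is *centred* if its first moment vanishes; its total mass is arbitrary. We write $\exp(\mu)=\sum_{k\ge0}\mu^{*k}/k!$. For a finite positive measure $\Lambda$, the compound Poisson law is $\mathrm{CP}(\Lambda)=e^{-\Lambda(\mathbb R^2)}\exp(\Lambda)$.

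**Definition 2.1.** Let $h=n^{-1/\beta}$ and

$$
\omega(x)=1+n|x|^\beta,\qquad \Omega(\mathbf x)=n\big((h+|x_1|)(h+|x_2|)\big)^{r/2}+n|\mathbf x|^\beta .
$$

For centred signed measures $\mu$ on $\mathbb R$ and $\nu$ on $\mathbb R^2$, set $\|\mu\|_1=\int\omega\,d|\mu|$ and $\|\nu\|_2=\int\Omega\,d|\nu|$. An *atom* is either a product $\mu_1\otimes\mu_2$ of centred measures with $\|\mu_1\|_1,\|\mu_2\|_1\le1$, or a centred $\nu$ with $\|\nu\|_2\le1$. For a signed measure $\mu$ on $\mathbb R^2$, put

$$
\|\mu\|=\inf\Big\{\sum_{i\ge1}|a_i| : \mu=\sum_{i\ge1}a_i\alpha_i,\ \ \alpha_i\text{ atoms}\Big\}.
$$

Since $\omega\ge1$ and $\Omega\ge nh^r\ge1$, this norm dominates the total variation norm. It is also countably subadditive.

**Lemma 2.2.** *We have $\|\mu*\mu'\|\le10\|\mu\|\|\mu'\|$.*

**Definition 2.3.** For $0<\theta\le1$, let $\mathcal P_\theta$ be the set of laws $\mathrm{CP}(\theta\Lambda)$ with

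$$
\Lambda=\mu_1\otimes\delta_0+\delta_0\otimes\mu_2+\nu ,
$$

where $\mu_1,\mu_2,\nu$ are non-negative and centred, and $\|\mu_1\|_1,\|\mu_2\|_1,\|\nu\|_2\le1$.

Such a law is the law at time $1/n$ of a compound Poisson process with jump measure $F=n\theta\Lambda$. Its drift is $\mathbf b=-\int_{|\mathbf x|>1}\mathbf x\,F(d\mathbf x)$. Hence

$$
|\mathbf b|+\int|\mathbf x|^\beta F(d\mathbf x)+\int|x_1x_2|^{r/2}F(d\mathbf x)\le7\theta. \tag{2.1}
$$

**Lemma 2.4.** *There is $\theta\le M/14$, independent of $n$, such that every $\mu$ with $\|\mu\|<\infty$ can be written as $\mu=\sum_ia_iP_i$ with $P_i\in\mathcal P_\theta$ and $\sum_i|a_i|\le K\|\mu\|$.*

We fix this $\theta$ and write $\mathcal P=\mathcal P_\theta$. The next lemma removes the signs.

**Lemma 2.5.** *There is $\kappa_0>0$, independent of $n$, with the following property. If $\mu$ has total mass zero and $\|\mu\|\le\kappa_0$, there are countable mixtures $Q,Q'$ of laws in $\mathcal P$ such that*

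$$
Q*\exp(\mu)=Q'.
$$

We apply these lemmas to measures built from dipoles. A *dipole of width $s$* is a signed measure $p$ on $\mathbb R$ with total mass zero, first moment one, and $\int|x|^a\,d|p|\le Ks^{a-1}$ for $0\le a\le2$.

**Lemma 2.6.** *If $p,p'$ are dipoles of widths $s\le t$, then*

$$
\|p-p'\|_1\le K\big(s^{-1}+nt^{\beta-1}\big),\qquad \|p\otimes p'\|\le\frac{Kn}{st}\Big\{\big((h+s)(h+t)\big)^{r/2}+t^\beta\Big\}.
$$

## 3. Minimax estimation

### 3.1. Statistical model

**Definition 3.1.** The class $\mathcal A^{r,\beta}_M$ consists of the processes of Section 1 which satisfy, for all $t\in[0,1]$,

$$
|\mathbf b_t|+\|c_t\|_\infty+\int\big(1\wedge|\mathbf x|^\beta\big)F_t(d\mathbf x)+\int\big(1\wedge|x_1x_2|^{r/2}\big)F_t(d\mathbf x)\le M. \tag{3.1}
$$

Here $\|\cdot\|_\infty$ is the largest absolute row sum. The class $\mathcal B^{r,\beta}_M$ is the subclass on which $c_t\equiv C$ is constant.

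The increment $\Delta_j\mathbf X=\mathbf X_{j/n}-\mathbf X_{(j-1)/n}$ has the law at time $1/n$ of a Lévy process. Its triplet $(\mathbf b_j,c_j,F_j)$ is the average of the characteristics over the $j$th interval, and it again satisfies (3.1).

**Remark 3.2.** Every Lévy process in the class of Papagiannouli (2020a,b) belongs to $\mathcal B^{r,2}_M$ for some $M$. A uniform statement needs some bound on the jumps along the axes. Otherwise one could add independent Cauchy processes of arbitrarily large scale to the two components, and for fixed $n$ this would erase all information about $C$.

We call $\rho_n$ a *lower rate* on a class if, for some $\kappa>0$,

$$
\liminf_{n\to\infty}\ \inf_{\widehat C_n}\ \sup_{\mathbf X}\ \mathbb P\big[|\widehat C_n-C^{12}|\ge\kappa\rho_n\big]\ge\tfrac13 .
$$

It is the *minimax rate* if, in addition, some estimator has error $O_{\mathbb P}(\rho_n)$ uniformly on the class.

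### 3.2. The rates

Put

$$
V_n=n^{2/(2\beta-r)},\qquad v_n=n^{-(2-r)/(2\beta-r)}=V_n^{r/2-1}=V_n^{\beta-1}/n. \tag{3.2}
$$

**Theorem 3.3.** *Let $1<\beta\le2$, $0<r<\beta$ and $M>0$. The minimax rate on $\mathcal B^{r,\beta}_M$ is*

$$
\begin{cases}
w_n&\text{if }\beta<\beta^*(r),\text{ or if }\beta=\beta^*(r)\text{ and }r\le1,\\
n^{(r-2)/2}/\log\log n&\text{if }\beta=\beta^*(r)\text{ and }r>1,\\
v_n/\log n&\text{if }\beta>\beta^*(r).
\end{cases}
$$

**Theorem 3.4.** *Let $1<\beta\le2$, $0<r<\beta$ and $M>0$. The minimax rate on $\mathcal A^{r,\beta}_M$ is $n^{-\gamma}$, where*

$$
\gamma=\min\Big\{\frac12,\ \frac{2-r}{2\beta-r},\ \frac{(2-r)(2+\beta)}{2(2\beta+2-r)}\Big\}.
$$

*In particular, the rate $n^{-1/2}$ is attainable if and only if $r\le\min\{4-2\beta,\ 2/(1+\beta)\}$.*

For the second theorem we use the threshold

$$
\tau_n=\max\big\{n^{-2/(2\beta-r)},\ n^{-(2+\beta)/(2\beta+2-r)}\big\}.
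$$

We have $\tau_n\le1$, and $n\tau_n$ is a positive power of $n$ because $r<\beta$. Moreover,

$$
\tau_n^{1-r/2}=\max\big\{n^{-1}\tau_n^{1-\beta},\ n^{-1-\beta/2}\tau_n^{-\beta}\big\},\qquad n^{-\gamma}=n^{-1/2}\vee\tau_n^{1-r/2}. \tag{3.3}
$$

## 4. Lower bounds

We use Le Cam's method with two priors on the class. Suppose that the resulting laws of the data are at total variation distance at most $1/3$. Suppose also that, under the two priors, $C^{12}$ lies within $o_{\mathbb P}(\varepsilon_n)$ of two numbers at distance at least $\varepsilon_n$. Then $\varepsilon_n$ is a lower rate. For the general connection between such pairs of mixtures and linear estimators, see Donoho and Liu (1991) and Polyanskiy and Wu (2019).

Set

$$
\sigma^2=M/6,\qquad \Sigma_t=\begin{pmatrix}\sigma^2&t\\ t&\sigma^2\end{pmatrix},\qquad G_t=N(0,\Sigma_t/n).
$$

Comparing Brownian motions with covariances $\Sigma_0$ and $\Sigma_{\kappa/\sqrt n}$, for small $\kappa$, shows that $n^{-1/2}$ is a lower rate on both classes.

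### 4.1. Constant covariance

Fix an even smooth function $\zeta$ with $0\le\zeta\le1$, equal to one on $[-1,1]$ and to zero outside $[-2,2]$. Let $U_0=\sqrt{8n\log n}/\sigma$ and $s_j=2^j/U_0$. Let $p_j$ be the signed measure with Fourier transform $iu\,\zeta(s_ju)$. It has a real, odd Schwartz density, and it is a dipole of width $s_j$. Put

$$
\Xi=p_0\otimes p_0 .
$$

Up to the frequency $U_0$, the Fourier transform of $\Xi$ equals $-u_1u_2$. Hence $\Xi$ acts like a Brownian covariance. This first step follows the idea of Jacod and Reiß (2014).

**Lemma 4.1.** *For $0<\varepsilon\le\sigma^2/4$, the total variation norm of $G_\varepsilon-G_0*\exp(\varepsilon\Xi/n)$ is at most $Kn^{-2}$.*

*Proof.* Dilate space by $\sqrt n$ and put $W=U_0/\sqrt n$. The Fourier transform of the difference becomes

$$
e^{-\sigma^2|\mathbf u|^2/2}\Big(e^{-\varepsilon u_1u_2}-e^{-\varepsilon u_1u_2\zeta(u_1/W)\zeta(u_2/W)}\Big).
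$$

It vanishes for $|\mathbf u|\le W$. Together with its derivatives up to order two, it is bounded by $Ke^{-\sigma^2|\mathbf u|^2/4}$. The function $(1+|\mathbf x|^2)^{-1}$ is square integrable on $\mathbb R^2$. By the Cauchy–Schwarz inequality and Plancherel's identity, the total variation norm is therefore at most $Ke^{-\sigma^2W^2/4}=Kn^{-2}$. ∎

The next lemma is the central step. It decomposes $\Xi$ into co-jumps and coincidences of separate jumps, all with sizes near the hyperbola $|x_1x_2|=1/V_n$.

**Lemma 4.2.** *Let $\beta\ge1+r/2$ and $m_0=\lfloor\log_2(U_0^2/V_n)\rfloor$. For large $n$,*

$$
\|\Xi\|\le Knm_0/v_n .
$$

*Here $m_0\asymp\log n$ if $\beta>1+r/2$, and $m_0\asymp\log\log n$ if $\beta=1+r/2$.*

*Proof.* The order of $m_0$ follows from (3.2). Define

$$
E_{j,k}=(p_0-p_j)\otimes(p_0-p_k)-p_j\otimes p_k=\Xi-p_j\otimes p_0-p_0\otimes p_k .
$$

Then $E_{j+1,k}-E_{j,k}=(p_j-p_{j+1})\otimes p_0$ for every $k$. Choosing $k=m_0-j$ and summing over $j$ gives

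$$
\Xi=p_{m_0}\otimes p_0+\sum_{j=0}^{m_0-1}\big(E_{j+1,m_0-j}-E_{j,m_0-j}\big). \tag{4.1}
$$

Every pair of indices in (4.1) has $j+k\in\{m_0,m_0+1\}$, so that $s_js_k\asymp1/V_n$. By symmetry, it is enough to estimate pairs with $j\le k$.

Put $\Theta=U_0^\beta/n$ and $e_j=1+\Theta2^{-(\beta-1)j}$. If $\beta<2$, then $\Theta\to0$. If $\beta=2$, then $\Theta\asymp\log n\asymp m_0$. Thus $\Theta\le Km_0$ in all cases, and $e_k\le K$ because $k\ge m_0/2$.

Lemma 2.6 gives $\|p_0-p_j\|_1\le K(U_0+ns_j^{\beta-1})=Kns_j^{\beta-1}e_j$. By (3.2),

$$
\|(p_0-p_j)\otimes(p_0-p_k)\|\le Kn^2V_n^{1-\beta}e_j=Kne_j/v_n .
$$

Next, $(h/s_j)^\beta=\Theta2^{-\beta j}$. This yields $(1+h/s_j)^{r/2}\le2e_j$ and $s_j^{-\beta}\le ne_j$. Applying Lemma 2.6 again,

$$
\|p_j\otimes p_k\|\le KnV_n^{1-r/2}e_je_k+KnV_n^{1-\beta}s_j^{-\beta}\le Kne_j/v_n .
$$

Each value of the smaller index occurs a bounded number of times in (4.1). Since $\sum_{j\le m_0}e_j\le K(m_0+\Theta)\le Km_0$, the claim follows. ∎

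**Proof of the lower bounds in Theorem 3.3.** Let $\beta\ge1+r/2$ and $\varepsilon=\kappa v_n/m_0$. For small $\kappa$, Lemma 4.2 gives $\|\varepsilon\Xi/n\|\le\kappa_0$. Lemma 2.5 then provides mixtures with $Q*\exp(\varepsilon\Xi/n)=Q'$.

Under the first prior, the covariance matrix is $\Sigma_\varepsilon$. Independently for each sampling interval, we draw a law from $\mathcal P$ with the weights of $Q$, and we use its drift and jump measure on that interval. The second prior is defined in the same way from $\Sigma_0$ and $Q'$. By (2.1), both priors are carried by $\mathcal B^{r,\beta}_M$.

Under the two priors, the increments are i.i.d. with laws

$$
G_\varepsilon*Q\qquad\text{and}\qquad G_0*Q'=G_0*\exp(\varepsilon\Xi/n)*Q .
$$

By Lemma 4.1, the two samples are at total variation distance at most $K/n$. Hence $v_n/m_0$ is a lower rate. This covers the second and third cases of the theorem.

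For completeness, we also recover the known lower rate $w_n$ for $r>1$. Let $\Xi=\Xi^+-\Xi^-$ be the Jordan decomposition. Both parts are symmetric and have the same mass. Take $\varepsilon=\kappa U_0^{r-2}\asymp w_n$ and $F^\pm=\varepsilon\Xi^\pm$. Then $\int|\mathbf x|^rF^\pm(d\mathbf x)\le K\kappa$. For small $\kappa$, the Lévy processes with triplets $(0,\Sigma_\varepsilon,F^-)$ and $(0,\Sigma_0,F^+)$ therefore lie in the class. Since $\mathrm{CP}(F^-/n)*\exp(\varepsilon\Xi/n)=\mathrm{CP}(F^+/n)$, Lemma 4.1 applies as before. ∎

### 4.2. Time-varying covariance

When the covariance matrix may vary, the two priors can be chosen to give exactly the same law to the data.

**Proof of the lower bound in Theorem 3.4.** We may assume that $\gamma<1/2$. Write $\tau=\tau_n$, so that $n^{-\gamma}=\tau^{1-r/2}$.

Let $q$ have Fourier transform $iu\,e^{-\sigma^2u^2/(2n)}$. It is a dipole of width $n^{-1/2}$. Fourier transformation gives $\partial_t(G_t*G_0)=n^{-1}G_t*(q\otimes q)$. With $\overline G=\int_0^{\sigma^2}G_t\,dt$, we obtain

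$$
\Gamma:=G_{\sigma^2}*G_0-G_0*G_0=n^{-1}\,\overline G*(q\otimes q).
$$

For $s\ge n^{-1/2}$, put

$$
\ell=\delta_0-N(0,s^2),\qquad q'=q*N(0,s^2),\qquad d=q-q'=q*\ell .
$$

Then $q'$ is a dipole of width $s$. Also $\|\ell\|_1\le Kns^\beta$, and $\|d\|_1\le Kns^{\beta-1}$ by Lemma 2.6.

We claim that there are signed measures $\mu,\mu'$ of total mass zero with

$$
\Gamma=\Gamma*\mu+\overline G*\mu',\qquad\|\mu\|+\|\mu'\|\le Kn^\gamma. \tag{4.2}
$$

There are two cases, according to which term attains the maximum in (3.3). In both we use Lemma 2.6 and $h\le n^{-1/2}$.

(a) Suppose that $\tau^{1-r/2}=n^{-1-\beta/2}\tau^{-\beta}$, and take $s=\sqrt n\,\tau$. The identity $q\otimes q=q\otimes d+q\otimes q'$ gives the decomposition with $\mu=\delta_0\otimes\ell$ and $\mu'=n^{-1}q\otimes q'$. We have

$$
\|\mu\|+\|\mu'\|\le K\big(ns^\beta+\tau^{r/2-1}+\sqrt n\,s^{\beta-1}\big)\le K\big(ns^\beta+\tau^{r/2-1}\big)\le Kn^\gamma .
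$$

(b) Suppose that $\tau^{1-r/2}=n^{-1}\tau^{1-\beta}$, and take $s=\sqrt\tau$. We use the identity

$$
q\otimes q=q\otimes d+d\otimes q+q'\otimes q'-d\otimes d .
$$

It gives the decomposition with $\mu=\delta_0\otimes\ell+\ell\otimes\delta_0$ and $\mu'=n^{-1}(q'\otimes q'-d\otimes d)$. Since $\tau\le1$ and $r<\beta\le2$,

$$
\|\mu\|+\|\mu'\|\le K\big(n\tau^{\beta/2}+\tau^{r/2-1}+\tau^{\beta/2-1}+n\tau^{\beta-1}\big)\le Kn^\gamma .
$$

This proves (4.2).

Now expand $\mu$ and $\mu'$ by Lemma 2.4. The identity $\Gamma-\Gamma*\mu-\overline G*\mu'=0$ takes the form

$$
\int N(0,c/n)*P\;\pi(dc,dP)=0 .
$$

Here $\pi$ is a signed measure on pairs with $\|c\|_\infty\le3\sigma^2$ and $P$ in a countable subset of $\mathcal P$. Its total mass is zero and its total variation is at most $Kn^\gamma$. The coefficients in each of the two expansions sum to zero. Hence only the term $\Gamma$ contributes to $\int c^{12}\,d\pi$, and this integral equals $\sigma^2$.

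Normalize the positive and negative parts of $\pi$ to probability measures. They give the same law to an increment, and their means of $c^{12}$ differ by at least $n^{-\gamma}/K$. Draw the triplets on the $n$ intervals independently from one or the other. Both priors are carried by $\mathcal A^{r,\beta}_M$. Under each, $C^{12}$ deviates from its mean by $O_{\mathbb P}(n^{-1/2})=o_{\mathbb P}(n^{-\gamma})$. Thus $n^{-\gamma}$ is a lower rate. ∎

## 5. Analysis of the estimation error

### 5.1. A spectral estimator along a hyperbola

Let $\widehat\phi_n(\mathbf u)=n^{-1}\sum_je^{i\langle\mathbf u,\Delta_j\mathbf X\rangle}$. For $\mathbf u=(u_1,u_2)$ we write $\tilde{\mathbf u}=(u_1,-u_2)$.

**Definition 5.1.** Let $m\ge0$ be an integer, and let $U$ satisfy $U\ge2^m$ and $8MU^\beta\le n$. Put $V=2^{-m}U^2$ and $\mathbf u_k=(2^{-k}U,\,2^{k-m}U)$. We define

$$
\widehat C^{12}_n(U,m)=\frac{n}{2V(m+1)}\sum_{k=0}^m\log\frac{\operatorname{Re}\widehat\phi_n(\tilde{\mathbf u}_k)}{\operatorname{Re}\widehat\phi_n(\mathbf u_k)} .
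$$

If one of the real parts is not positive, the estimator is set to zero.

All frequencies $\mathbf u_k$ lie on the hyperbola $u_1u_2=V$ and have coordinates in $[1,U]$. For $m=0$ we recover the estimator of Papagiannouli (2020a), with real parts in place of moduli.

Let $\mathbf X\in\mathcal B^{r,\beta}_M$, and let $\Psi_j$ be the Lévy exponent of $(\mathbf b_j,0,F_j)$. Then

$$
\mathbb E\widehat\phi_n(\mathbf u)=e^{-\langle C\mathbf u,\mathbf u\rangle/(2n)}\,\Phi(\mathbf u),\qquad\Phi=\frac1n\sum_{j=1}^ne^{\Psi_j/n}.
$$

By (3.1),

$$
|\Psi_j(\mathbf u)|\le4M(|u_1|\vee|u_2|)^\beta\qquad\text{whenever }|u_1|\vee|u_2|\ge1. \tag{5.1}
$$

So at all the frequencies used, $\operatorname{Re}\Phi\ge1/2$ and $\operatorname{Re}\mathbb E\widehat\phi_n\ge\lambda:=\frac12e^{-MU^2/n}$.

Replace $\widehat\phi_n$ by its mean in Definition 5.1 and call the result $C^{12}+D(U,m)$. This defines the deterministic error $D$. The stochastic error $H$ is then defined by

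$$
\widehat C^{12}_n(U,m)-C^{12}=D(U,m)+H(U,m).
$$

**Lemma 5.2.** *There are positive constants $A=A(\beta,M)$ and $A'=A'(r,M)$ such that, on $\mathcal B^{r,\beta}_M$,*

$$
|D(U,m)|\le\frac{AV^{\beta-1}/n+A'V^{r/2-1}}{m+1}.
$$

*Proof.* The Gaussian factors contribute exactly $C^{12}$ to the estimator. Since $\operatorname{Re}\Phi\ge1/2$,

$$
|D(U,m)|\le\frac{n}{V(m+1)}\sum_{k=0}^m\big|\operatorname{Re}\Phi(\tilde{\mathbf u}_k)-\operatorname{Re}\Phi(\mathbf u_k)\big|. \tag{5.2}
$$

Put $N_j(\mathbf u)=\int(1\wedge|u_1x_1|)(1\wedge|u_2x_2|)F_j(d\mathbf x)$. We have

$$
\Psi_j(\mathbf u)-\Psi_j(u_1,0)-\Psi_j(0,u_2)=\int(e^{iu_1x_1}-1)(e^{iu_2x_2}-1)F_j(d\mathbf x).
$$

The exponential function is $1$-Lipschitz on the left half-plane, so

$$
\big|e^{\Psi_j(\mathbf u)/n}-e^{\Psi_j(u_1,0)/n}e^{\Psi_j(0,u_2)/n}\big|\le4N_j(\mathbf u)/n. \tag{5.3}
$$

Let $I_j(\mathbf u)=|\operatorname{Im}\Psi_j(u_1,0)\operatorname{Im}\Psi_j(0,u_2)|$. We use $\operatorname{Re}(a\bar b)-\operatorname{Re}(ab)=2\operatorname{Im}a\operatorname{Im}b$, and $|\operatorname{Im}e^z|\le|\operatorname{Im}z|$ for $\operatorname{Re}z\le0$. Together with (5.3), these give

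$$
\big|\operatorname{Re}\Phi(\tilde{\mathbf u})-\operatorname{Re}\Phi(\mathbf u)\big|\le\frac1n\sum_{j=1}^n\Big(\frac{2I_j(\mathbf u)}{n^2}+\frac{8N_j(\mathbf u)}{n}\Big). \tag{5.4}
$$

It remains to sum along the hyperbola without losing a factor $m+1$.

For the co-jumps, write $1\wedge y=y^{r/2}\min(y^{1-r/2},y^{-r/2})$. The last factor is at most one, and its sum over any dyadic progression is bounded in terms of $r$. Consequently, the jumps with $|\mathbf x|\le1$ contribute at most $KV^{r/2}$ to $\sum_kN_j(\mathbf u_k)$. The other jumps contribute at most $M(m+1)$, and $2^m\le U\le V$. Thus

$$
\sum_{k=0}^mN_j(\mathbf u_k)\le KV^{r/2}, \tag{5.5}
$$

with a constant depending only on $r$ and $M$.

For the other term, $|\sin y-y|\le2\min(|y|,|y|^3)$ gives, for $u\ge1$,

$$
u^{-\beta}|\operatorname{Im}\Psi_j(u,0)|\le2Mu^{1-\beta}+2\int_{|\mathbf x|\le1}|x_1|^\beta\min\big(|ux_1|^{1-\beta},|ux_1|^{3-\beta}\big)F_j(d\mathbf x).
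$$

As $1<\beta<3$, the sum of the right-hand side over any dyadic progression in $[1,\infty)$ is bounded in terms of $\beta$ and $M$. The same holds for the second coordinate. Hence $\sum_kI_j(\mathbf u_k)\le KV^\beta$, with a constant depending only on $\beta$ and $M$. Inserting this bound and (5.5) into (5.4) and (5.2) proves the lemma. ∎

**Lemma 5.3.** *On $\mathcal B^{r,\beta}_M$ there is an event $\mathcal E$ with $\mathbb P[\mathcal E^\complement]\le K(m+1)\lambda^{-2}/n$ such that*

$$
\mathbb E\big[1_{\mathcal E}|H(U,m)|\big]\le K\lambda^{-2}\big(n^{-1/2}+V^{r/4-1}\big).
$$

*Proof.* Let $\mathcal E$ be the event that $\operatorname{Re}\widehat\phi_n\ge\lambda/2$ at all $2(m+1)$ frequencies. Chebyshev's inequality gives the bound on its complement.

Fix $\mathbf u=\mathbf u_k$ and put $\xi_j=\sin(u_1\Delta_jX^{(1)})\sin(u_2\Delta_jX^{(2)})$. Split $\Delta_j\mathbf X$ into its Gaussian part $\mathbf G$ and an independent remainder $\mathbf Z$. Then

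$$
\sin^2(u_i\Delta_jX^{(i)})\le2u_i^2G_i^2+2\sin^2(u_iZ_i).
$$

By (5.1), $\mathbb E\sin^2(u_iZ_i)\le Ku_i^2/n$. By (5.3) at the frequencies $2\mathbf u$ and $2\tilde{\mathbf u}$, the covariance of $\sin^2(u_1Z_1)$ and $\sin^2(u_2Z_2)$ is at most $KN_j(\mathbf u)/n$. With (5.5) we obtain

$$
\varsigma^2:=\max_j\mathbb E\xi_j^2\le K\big(V^2/n^2+V^{r/2}/n\big).
$$

Let $R=\operatorname{Re}\widehat\phi_n(\mathbf u)$ and $S=\operatorname{Re}\widehat\phi_n(\tilde{\mathbf u})-R=\frac2n\sum_j\xi_j$. Denote their means by $\bar R$ and $\bar S$. On $\mathcal E$,

$$
\Big|\log\frac{R+S}{R}-\log\frac{\bar R+\bar S}{\bar R}\Big|\le\frac{2}{\lambda^2}|S\bar R-\bar SR|\le\frac2{\lambda^2}\big(|S-\bar S|+|\bar S||R-\bar R|\big).
$$

The expectation of the right-hand side is at most $8\lambda^{-2}\varsigma/\sqrt n$. We multiply by $n/(2V)$ and average over $k$ to conclude. ∎

**Proof of the upper bounds in Theorem 3.3.** In each of the following cases, the conditions of Definition 5.1 hold for large $n$, and $\mathbb P[\mathcal E^\complement]\to0$ uniformly.

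(a) Let $\beta>1+r/2$. Take $U^2=n/(8M)$ and $m=\lfloor\log_2(U^2/V_n)\rfloor\asymp\log n$. Then $V\asymp V_n$, and $U\ge2^m$ because $V_n/\sqrt n\to\infty$. By Lemmas 5.2 and 5.3, the error is $O_{\mathbb P}(v_n/\log n+n^{-1/2})$. This is the asserted rate, since $v_n\le n^{-1/2}$ exactly when $\beta\le2-r/2$.

(b) Let $\beta\le1+r/2$ and $r\le1$. Take $U^2=n/(8M)$ and $m=0$. Then $\beta\le3/2$, and all terms are $O_{\mathbb P}(n^{-1/2})$.

(c) Let $\beta\le1+r/2$ and $r>1$. Take $U^2=(r-1)n\log n/(8M)$. Whenever $V\ge n$, the stochastic error is $O_{\mathbb P}(n^{(r-3)/4})$, which is smaller than $n^{(r-2)/2}$ by a power of $n$. If $\beta<1+r/2$, the choice $m=0$ gives $|D|\le Kw_n$. If $\beta=1+r/2$, the choice $m=\lfloor\log_2(U^2/n)\rfloor$ gives $|D|\le Kn^{(r-2)/2}/\log\log n$. ∎

### 5.2. Truncated products of increments

For the larger class we truncate the product of the two increments. Put $\langle y\rangle=\sqrt{1+y^2}$ and $T=n\tau_n$, and define

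$$
f(\mathbf y)=y_1y_2\,\zeta\big(\langle y_1\rangle\langle y_2\rangle/T\big),\qquad\widetilde C^{12}_n=\frac1n\sum_{j=1}^nf\big(\sqrt n\,\Delta_j\mathbf X\big).
$$

The function $f$ is smooth and has compact support. Let $\varrho(\mathbf y)=y_1y_2-f(\mathbf y)$. For $0\le k,l\le2$, the chain rule gives

$$
\begin{aligned}
|\partial_1^k\partial_2^lf|&\le K\langle y_1\rangle^{1-k}\langle y_2\rangle^{1-l}\,1_{\{\langle y_1\rangle\langle y_2\rangle\le2T\}},\\
|\partial_1^k\partial_2^l\varrho|&\le K\langle y_1\rangle^{1-k}\langle y_2\rangle^{1-l}\,1_{\{\langle y_1\rangle\langle y_2\rangle\ge T\}}.
\end{aligned}\tag{5.6}
$$

**Proof of the upper bound in Theorem 3.4.** Fix $j$, and write $\mathbf Y=\sqrt n\,\Delta_j\mathbf X$, $\tau=\tau_n$ and $\eta=n^{\beta/2-1}$.

*Step 1: removing the co-jumps.* With probability at least $1-M/n$, the process has no jump larger than one in the $j$th interval. On this event, $\mathbf Y=\mathbf b_j/\sqrt n+\mathbf G+\mathbf J_1$. Here $\mathbf G\sim N(0,c_j)$, and $(\mathbf J_a)_{a\in[0,1]}$ is an independent centred pure-jump Lévy process. Its jump measure $\nu$ has bounded support and satisfies

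$$
\int|\mathbf x|^2d\nu\le M,\qquad\int|\mathbf x|^\beta d\nu\le M\eta,\qquad\int|x_1x_2|^{r/2}d\nu\le Mn^{r/2-1}.
$$

Let $\mathbf J'$ be a further independent Lévy process, with the same marginal processes as $\mathbf J$ but with independent components. Put $\mathbf Z=\mathbf J'_1$. Then $\mathbb EZ_i^2\le M$, and $\mathbb E|Z_i|^\beta\le K\eta$ by the Burkholder–Davis–Gundy inequality.

Let $g$ be smooth with compact support, with $|g|\le KT$ and $|\partial_1\partial_2g|\le K$. The difference of the generators of $\mathbf J$ and $\mathbf J'$, applied to $g$, is

$$
\int\big\{g(\mathbf y+\mathbf x)-g(y_1+x_1,y_2)-g(y_1,y_2+x_2)+g(\mathbf y)\big\}\nu(d\mathbf x).
$$

The integrand is bounded by $K\min(|x_1x_2|,T)\le KT^{1-r/2}|x_1x_2|^{r/2}$. We differentiate the expectation of $g$ along $\mathbf J_a+\mathbf J'_{1-a}$, $0\le a\le1$, and obtain

$$
\big|\mathbb Eg(\mathbf Y)-\mathbb Eg(\mathbf b_j/\sqrt n+\mathbf G+\mathbf Z)\big|\le K\tau+K\tau^{1-r/2}\le K\tau^{1-r/2}. \tag{5.7}
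$$

*Step 2: the variance.* By (5.6), the bound (5.7) applies to $g=f^2/T$. We have $f^2\le y_1^2y_2^2$, and $\mathbf G,Z_1,Z_2$ are independent. Hence $\mathbb Ef(\mathbf Y)^2\le K+KT\tau^{1-r/2}$, and

$$
\operatorname{Var}(\widetilde C^{12}_n)\le K\big(n^{-1}+\tau^{2-r/2}\big)\le Kn^{-2\gamma}.
$$

*Step 3: reduction of the bias.* Apply (5.7) to $g=f$. Removing the shift $\mathbf b_j/\sqrt n$ costs at most $Kn^{-1/2}$, because $|\nabla f|\le K(1+|\mathbf y|)$. Since $\mathbb E[(G_1+Z_1)(G_2+Z_2)]=c^{12}_j$, we get

$$
|\mathbb Ef(\mathbf Y)-c_j^{12}|\le Kn^{-\gamma}+|\mathbb E\varrho(\mathbf G+\mathbf Z)|.
$$

For $0\le t\le1$, let $\mathbf G^t$ be centred Gaussian and independent of $\mathbf Z$, with the variances of $\mathbf G$ and covariance $tc_j^{12}$. Gaussian interpolation and (5.6) give

$$
\begin{aligned}
|\mathbb E\varrho(\mathbf G+\mathbf Z)-\mathbb E\varrho(\mathbf G^0+\mathbf Z)|&=\Big|c_j^{12}\int_0^1\mathbb E\,\partial_1\partial_2\varrho(\mathbf G^t+\mathbf Z)\,dt\Big|\\
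&\le K\sup_t\mathbb P\big[\langle G^t_1\rangle\langle G^t_2\rangle(1+|Z_1|)(1+|Z_2|)\ge T\big].
\end{aligned}
$$

On $\{|Z_1|\vee|Z_2|\le1\}$ we use the Gaussian tail. On the complement we use Markov's inequality with exponent $\beta$, together with independence. The probability is then at most

$$
Ke^{-T/K}+K\eta T^{-\beta}=Ke^{-T/K}+Kn^{-1-\beta/2}\tau^{-\beta}\le Kn^{-\gamma},
$$

by (3.3) and because $T$ is a positive power of $n$.

*Step 4: independent components.* Let $g$ be an odd $C^2$ function on $\mathbb R$ with $|g''(y)|\le B\langle y\rangle^{\beta-2}$. Since $\beta>1$, its derivative is Hölder continuous of order $\beta-1$, and

$$
|g(y+z)-g(y)-zg'(y)|\le KB|z|^\beta .
$$

As $\mathbb Eg(G^0_i)=0$ and $\mathbb EZ_i=0$, it follows that $|\mathbb Eg(G_i^0+Z_i)|\le KB\eta$.

The function $\varrho$ is odd in each variable. By (5.6),

$$
|\partial_1^2\partial_2^2\varrho|\le KT^{1-\beta}\big(\langle y_1\rangle\langle y_2\rangle\big)^{\beta-2}.
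$$

Apply the preceding estimate first to $y_2\mapsto\partial_1^2\varrho(y_1,y_2)$, and then to $y_1\mapsto\mathbb E\varrho(y_1,G_2^0+Z_2)$. The components of $\mathbf G^0+\mathbf Z$ are independent, so

$$
|\mathbb E\varrho(\mathbf G^0+\mathbf Z)|\le K\eta^2T^{1-\beta}=Kn^{-1}\tau^{1-\beta}\le Kn^{-\gamma}.
$$

Averaging over $j$ shows that the bias of $\widetilde C^{12}_n$ is at most $Kn^{-\gamma}$. Together with Step 2, this proves the upper bound. ∎

## 6. A stopping rule above the critical index

We return to constant covariance and show that $r$ need not be known when $\beta>\beta^*(r)$. The term $AV^{\beta-1}/n$ in Lemma 5.2 does not involve $r$. It can therefore take the role that the stochastic error has in the principle of Lepskiĭ (1990). We use this principle in the form of intersecting intervals, as in Goldenshluger and Nemirovski (1997).

Take $U^2=n/(8M)$. For integers $0\le m\le\log_2U$, put

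$$
V(m)=2^{-m}U^2,\qquad s_n(m)=\frac{3A\,V(m)^{\beta-1}}{n(m+1)}.
$$

Let $\mathcal I_m$ be the closed interval with centre $\widehat C^{12}_n(U,m)$ and radius $s_n(m)$. We stop at

$$
\widehat m=\max\{m\le\log_2U:\ \mathcal I_0\cap\dots\cap\mathcal I_m\ne\emptyset\}.
$$

This rule depends only on $\beta$, $M$ and the data.

**Theorem 6.1.** *For every $r\in(0,\beta)$ with $\beta>\beta^*(r)$, there is a constant $K$ such that*

$$
\sup_{\mathbf X\in\mathcal B^{r,\beta}_M}\mathbb P\big[|\widehat C^{12}_n(U,\widehat m)-C^{12}|>Kv_n/\log n\big]\longrightarrow0 .
$$

*For $\beta=2$ this covers all $r\in(0,2)$.*

*Proof.* Let $m^*$ be the largest $m$ with $A'V(m)^{r/2-1}\le AV(m)^{\beta-1}/n$. Then $V(m^*)\asymp V_n$. For large $n$ we thus have $m^*\le\log_2U$, $m^*\asymp\log n$ and $s_n(m^*)\asymp v_n/\log n$.

For $m\le m^*$, Lemma 5.2 gives $|D(U,m)|\le2s_n(m)/3$. By Lemma 5.3 and Markov's inequality, the probability that $|H(U,m)|>s_n(m)/3$ for some $m\le m^*$ is at most

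$$
K(\log n)^2\Big(\frac1n+\frac{n^{-1/2}+V_n^{r/4-1}}{v_n}\Big).
$$

This tends to zero because $\beta>2-r/2$ and $r>0$.

Outside this event, $C^{12}$ lies in $\mathcal I_m$ for all $m\le m^*$. Hence $\widehat m\ge m^*$, and $\mathcal I_{\widehat m}$ meets $\mathcal I_{m^*}$. Since $s_n$ is decreasing, the error is at most $3s_n(m^*)$. ∎

## 7. Discussion

*Comments on the lower bounds.* The examples in Section 4.1 consist of a Brownian motion with constant covariance and an independent compound Poisson process with a time-dependent jump measure. They involve no stochastic volatility and no feedback from the price. The lower bounds therefore hold on every larger class of Itô semimartingales. In particular, when $\beta>\beta^*(r)$, no choice of the frequency and no other estimator can carry the rate $w_n$ over to such a class.

*Comments on time regularity.* The characteristics in our examples change from one sampling interval to the next. If the skewness of the jumps changes slowly, it can be reduced by differencing consecutive increments, as Jacod and Todorov (2014) do in one dimension. We do not determine the rates under such smoothness conditions.

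*Comments on the upper bounds.* The bounds are uniform over deterministic characteristics. By conditioning, they extend to random characteristics which satisfy the conditions of the respective class, provided that the process has the law of Section 1 given these characteristics. They do not cover characteristics which react to the price.

## 8. Proofs for Section 2

**Proof of Lemma 2.2.** It suffices to consider two atoms. The convolution of two centred measures is centred.

For two product atoms, we use $\omega(x+y)\le2\omega(x)\omega(y)$. Their convolution is a product measure of norm at most $4$.

For the remaining cases, put

$$
\Omega_0(\mathbf y)=\big((1+|y_1|/h)(1+|y_2|/h)\big)^{r/2}+n|\mathbf y|^\beta .
$$

We have $h+|x+y|\le(h+|x|)(1+|y|/h)$, $|\mathbf x+\mathbf y|^\beta\le2|\mathbf x|^\beta+2|\mathbf y|^\beta$ and $\Omega\ge1$. Together these give

$$
\Omega(\mathbf x+\mathbf y)\le2\,\Omega(\mathbf x)\,\Omega_0(\mathbf y).
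$$

Now $\Omega_0\le\Omega$, because $nh^r\ge1$. Also $\Omega_0(\mathbf y)\le5\omega(y_1)\omega(y_2)$, because $(1+|y|/h)^{r/2}\le2\omega(y)$ and $|\mathbf y|^\beta\le|y_1|^\beta+|y_2|^\beta$. Therefore $\int\Omega_0\,d|\alpha|\le5$ for every atom $\alpha$. It follows that $\|\nu*\alpha\|_2\le10$ whenever $\|\nu\|_2\le1$. ∎

**Proof of Lemma 2.4.** We use successive approximation, as in the proof of the open mapping theorem. Until $\theta$ is fixed, the constants do not depend on it. Lemma 2.2 implies

$$
\|\exp(\mu)-\delta_0-\mu\|\le K\|\mu\|^2\qquad\text{for }\|\mu\|\le3. \tag{8.1}
$$

First consider non-negative atoms. By (8.1), an atom $\nu$ of the second kind is within distance $K\theta$ of $\theta^{-1}(\exp(\theta\nu)-\delta_0)$. A product atom $\mu_1\otimes\mu_2$ with non-negative factors is within distance $K\theta$ of

$$
\theta^{-2}\big(\exp(\theta\,\mu_1\otimes\delta_0)-\delta_0\big)*\big(\exp(\theta\,\delta_0\otimes\mu_2)-\delta_0\big).
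$$

Both approximations are linear combinations of at most four laws in $\mathcal P_\theta$, with coefficients bounded by $K\theta^{-2}$.

Next, let $\mu=\mu^+-\mu^-$ be a centred measure on $\mathbb R$ or $\mathbb R^2$, and let $\check\mu^-$ be the reflection of $\mu^-$ through the origin. Then

$$
\mu=(\mu^++\check\mu^-)-(\mu^-+\check\mu^-)
$$

is a difference of non-negative centred measures. The weights $\omega$ and $\Omega$ are even. So every atom is a linear combination of the non-negative atoms above, with absolute coefficients summing to at most $9$.

Consequently, any $\mu$ of finite norm can be written as

$$
\mu=\sum_ia_iP_i+\mu',\qquad P_i\in\mathcal P_\theta,\qquad\sum_i|a_i|\le K\theta^{-2}\|\mu\|,\qquad\|\mu'\|\le K\theta\|\mu\|.
$$

Fix $\theta\le1\wedge(M/14)$ so that the last bound is at most $\|\mu\|/2$. Repeat the procedure with $\mu'$ in place of $\mu$, and continue indefinitely. The remainders tend to zero, and the coefficient sums are bounded by a geometric series. ∎

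**Proof of Lemma 2.5.** Put $R=\exp(\mu)-\delta_0$. It has total mass zero, and $\|R\|\le K\kappa_0$ by (8.1). The same bound (8.1) shows that $\|P\|\le K$ for all $P\in\mathcal P$.

Start from $Q_0=\delta_0\in\mathcal P$. Suppose that $Q_k$ is a non-negative combination of laws in $\mathcal P$ with total weight at most $2^{-k}$. By Lemma 2.2, $\|Q_k*R\|\le K\kappa_02^{-k}$. Apply Lemma 2.4 and separate the positive and negative coefficients. For small $\kappa_0$ this gives

$$
Q_k*R=S_{k+1}-Q_{k+1},
$$

where $S_{k+1}$ and $Q_{k+1}$ are non-negative combinations of laws in $\mathcal P$, each with total weight at most $2^{-k-1}$.

Summing over $k$, we obtain

$$
\Big(\sum_{k\ge0}Q_k\Big)*\exp(\mu)=\sum_{k\ge0}Q_k+\sum_{k\ge1}(S_k-Q_k)=\delta_0+\sum_{k\ge1}S_k .
$$

Since $\exp(\mu)$ has total mass one, the measures $\sum_kQ_k$ and $\delta_0+\sum_kS_k$ have the same mass. Dividing both by this mass yields $Q$ and $Q'$. ∎

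**Proof of Lemma 2.6.** The difference $p-p'$ is centred because the two first moments agree. The product $p\otimes p'$ is centred because both factors have total mass zero.

The first bound follows by integrating $\omega$ against $|p|+|p'|$. For the second, we integrate $\Omega$ against $|p|\otimes|p'|$. We use $\int(h+|x|)^{r/2}\,d|p|\le Ks^{-1}(h+s)^{r/2}$, the corresponding bound for $p'$, and $|\mathbf x|^\beta\le|x_1|^\beta+|x_2|^\beta$. ∎
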